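# Short Hardness Proofs for Constrained Partitioning: Stars with Product Candidate Sets and DAGs of Height 2 with Lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

Placing the operators of a query on network nodes with the least communication is an instance of Minimum Cost Constrained Partitioning (MCCP). The main theorem of Kalpakis and Tang states that MCCP is NP-hard and MAX SNP-hard, even on trees of height 1 with unit cost edges. It does not specify how the sets of candidate hosts are encoded, and we show that this matters.

When the candidate sets are given as Cartesian products, so that there may be exponentially many hosts, we prove the whole statement from one set identity. When they are given as lists, trees of height 1 are solvable in polynomial time, so the statement about those trees cannot hold unless P = NP. We also give a four-element counterexample to the original reduction. For lists, we prove both hardness claims on rooted DAGs of height 2 with unit costs, by a short count of cut edges. Height 2 is the least possible unless P = NP.

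*Key words:* In-network query processing, operator placement, graph partitioning, vertex cover, MAX SNP-hardness

---

## 1. Introduction

A sensor network can save energy by evaluating a query close to where the data are produced. Each operator of the query may run only on certain nodes, and an operand must be transmitted whenever it is produced on one node and consumed on another. Kalpakis and Tang [9] express the task of minimizing this traffic as the MCCP problem: remove edges of least total cost from the query graph so that the vertices of each remaining component have a candidate host in common.

Theorem 1 of [9] asserts that MCCP is NP-hard even on trees of height 1 with unit cost edges, and that it is MAX SNP-hard. Its proof reduces from K-HITTING SET through two lemmas and a three-way case analysis. In this paper we look for the simplest proof of that theorem.

The theorem leaves the encoding of the candidate sets open. The most natural encoding lists their elements. **With lists we do not prove the claim about trees of height 1, and it is false unless P = NP.** The reduction in [9] contains an error, which we locate. We therefore prove the full statement for a compact encoding of our own choosing. For lists, we prove it at the smallest height at which it can hold.

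Our results are as follows:

- For candidate sets given as Cartesian products, MCCP is NP-hard and MAX SNP-hard on trees of height 1 with unit costs (Theorem 1). The proof is one identity and has no cases.
- For candidate sets given as lists, MCCP on trees of height 1 is solvable in polynomial time (Theorem 2). The instances built in [9] for fixed K are of this kind.
- For candidate sets given as lists of at most two hosts, MCCP is NP-hard and MAX SNP-hard on rooted DAGs of height 2 with unit costs (Theorem 3).

The only outside result used in proving these theorems is the hardness of VERTEX COVER.

Section 2 discusses earlier work and section 3 fixes the definitions. Section 4 contains the proofs, and section 5 concludes.

## 2. Related work

Garg, Vazirani and Yannakakis [7] show that minimum multicut is NP-hard and MAX SNP-hard on stars with unit costs, by identifying the edges of the star with the vertices of a VERTEX COVER instance. This is the closest earlier argument. Both [9] and our Theorem 1 use the same star and the same identification. A multicut instance names the pairs to be separated, whereas in MCCP these conflicts must arise from the candidate sets.

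Pinto [12] discusses the known correspondence between biclique covers of a graph and representations of its complement by intersecting subcubes. The candidate sets in our Theorem 1 are the special case in which each biclique is a single edge. Our step is to combine this representation with the star of [7].

Dahlhaus et al. [4] prove that multiterminal cut is MAX SNP-hard with three terminals. As observed in [9], multiterminal cut is a special case of MCCP, so the MAX SNP-hardness of MCCP on general graphs already follows from [4]. That proof replaces each edge of a MAX CUT instance by a gadget whose optimal cuts must be verified. Our Theorem 3 uses restricted candidate sets to get by with one new vertex per edge. It does not recover their result for three terminals. Vyavahare, Limaye and Manjunath [14] prove MAX SNP-hardness for a related embedding problem whose costs depend on network distances.

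Kleinberg and Tardos [10] give a 2-approximation for uniform metric labeling. Its list version, as formulated for example in [2], is MCCP with listed candidate sets. On trees, such labeling problems are solved by the dynamic programs of Sankoff [13] and Bokhari [3]; see also Erdős and Székely [5]. Our Lemma 2 is the height 1 case of that method, and we claim no novelty for it. We include it for its consequence for [9].

## 3. Preliminaries

### 3.1. Common definitions and notations

An *L-reduction* [11] between minimization problems consists of two polynomial-time maps. The first takes an instance $I$ to an instance $I'$. The second takes each feasible solution $A$ of $I'$ to a feasible solution $S$ of $I$. For some constants $\alpha,\beta>0$, they must satisfy

$$\mathrm{OPT}(I')\le \alpha\,\mathrm{OPT}(I),\qquad \mathrm{cost}(S)-\mathrm{OPT}(I)\le\beta\,\bigl(\mathrm{cost}(A)-\mathrm{OPT}(I')\bigr).$$

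L-reductions transfer MAX SNP-hardness. They also take optimal solutions to optimal solutions, so a MAX SNP-hard problem is solvable in polynomial time only if P = NP.

Throughout, $H=(V,E)$ is a simple graph with at least one edge, and we regard each edge as a two-element subset of $V$. A *vertex cover* is a set $S\subseteq V$ that meets every edge. We write $\tau$ for the least size of a vertex cover of $H$.

**Fact 1** ([6, 11]). *There is a constant $\Delta$ such that finding a minimum vertex cover in graphs of maximum degree at most $\Delta$ is NP-hard and MAX SNP-hard.*

### 3.2. The MCCP problem and its encodings

An instance $\langle G,f\rangle$ consists of a graph $G$ with non-negative edge costs $w$, a finite set $U$ of *hosts*, and a non-empty *candidate set* $f(v)\subseteq U$ for each vertex $v$. For a vertex set $X$, put $f(X)=\bigcap_{v\in X}f(v)$.

A set $A$ of edges is a *feasible cut* if $f(X)\ne\emptyset$ for the vertex set $X$ of every component of $G-A$, ignoring edge directions. MCCP asks for a feasible cut of least cost.

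In a *rooted DAG*, every vertex has a directed path to the root $r$. The *height* is the length of a longest directed path. A rooted DAG of height 1 is thus the same as a tree of height 1, and we call it a *star*.

We consider two encodings of $f$.

- **List form.** The input lists the elements of $U$ and of every $f(v)$.
- **Product form.** The input lists sets $D_1,\dots,D_m$ and, for every vertex $v$, non-empty subsets $f_j(v)\subseteq D_j$. They define $U=\prod_j D_j$ and $f(v)=\prod_j f_j(v)$.

In product form a host is a tuple of attributes, and each vertex restricts each attribute separately. List form is the case $m=1$. Products are intersected coordinate by coordinate, so in both forms we can test feasibility and find common candidates in polynomial time.

## 4. Complexity of the MCCP problem

### 4.1. Stars in product form

Given $H$, let $G$ be the star with root $r$, leaves $V$, and unit cost edges. Use one coordinate for each edge of $H$, and define

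$$f(r)=U=\prod_{e\in E}e,\qquad f(v)=\prod_{e\in E}\bigl(e\setminus\{v\}\bigr)\quad(v\in V).$$

A host chooses one endpoint of every edge of $H$, and the leaf $v$ accepts the hosts that never choose $v$. Every factor is non-empty, and the description has $O(|V||E|)$ entries. Every set of edges of $G$ equals $A_S=\{vr: v\in S\}$ for a unique $S\subseteq V$, and its cost is $|S|$.

**Lemma 1.** *The cut $A_S$ is feasible iff $S$ is a vertex cover of $H$.*

*Proof.* The components of $G-A_S$ are the single leaves in $S$, whose candidate sets are non-empty, and $X=\{r\}\cup(V\setminus S)$. Intersecting coordinate by coordinate gives

$$f(X)=\prod_{e\in E}\bigl(e\setminus(V\setminus S)\bigr)=\prod_{e\in E}(e\cap S).$$

This product is non-empty iff $S$ meets every edge. ■

**Theorem 1.** *In product form, MCCP is NP-hard and MAX SNP-hard, even on trees of height 1 with unit cost edges and with all $|D_j|=2$.*

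*Proof.* By Lemma 1, $S\mapsto A_S$ is a cost-preserving bijection between vertex covers and feasible cuts. The construction therefore preserves the optimum and is an L-reduction with $\alpha=\beta=1$. Apply Fact 1. ■

NOTE: Lemma 1 and its proof hold unchanged when $E$ is any family of sets of size at least 2 and "vertex cover" is read as "hitting set". In product form, this supplies the size-preserving reduction from K-HITTING SET sought in [9].

Table 1 of [9] also lists the problem as APX-complete. This holds for unit cost stars in product form with all $|D_j|\le K$, for any fixed $K\ge2$. APX-hardness follows from Lemma 1, since VERTEX COVER is APX-complete on cubic graphs [1]. For a $K$-approximation, repeat the following while the root's component has an empty intersection in some coordinate $j$. For each $d\in f_j(r)$, select an attached leaf $v$ with $d\notin f_j(v)$, and cut off the selected leaves. The groups cut off are disjoint and have at most $K$ leaves each. Every feasible cut detaches at least one leaf of each group, which gives the ratio $K$.

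### 4.2. Stars in list form

The stars of Theorem 1 have exponentially many hosts. We next show that this cannot be avoided unless P = NP.

**Lemma 2.** *Let $G$ be a star with root $r$. For $u\in f(r)$, let $B_u$ be the set of edges $vr$ with $u\notin f(v)$. Every $B_u$ is a feasible cut, and every feasible cut contains some $B_u$.*

*Proof.* In $G-B_u$, the root's component has the common candidate $u$, and all other components are single leaves. So $B_u$ is feasible. Conversely, let $A$ be feasible, and let $u$ be a common candidate of the root's component in $G-A$. No leaf $v$ with $u\notin f(v)$ lies in that component, so $B_u\subseteq A$. ■

**Theorem 2.** *In list form, MCCP on trees of height 1 is solvable in polynomial time. Unless P = NP, it is therefore neither NP-hard nor MAX SNP-hard on these trees.*

*Proof.* Compute $B_u$ for every $u\in f(r)$ and return the cheapest. It is optimal by Lemma 2. ■

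The same algorithm applies to any encoding from which the lists can be produced in polynomial time.

We can now locate the error in [9]. Given a K-HITTING SET instance $\langle V,\mathcal C\rangle$, that paper builds a unit cost star with leaves $V$. Its hosts are subsets of $V$ of size at most $K$, and a host can be a candidate of a leaf $v$ only if it contains $v$. For fixed $K$ there are polynomially many hosts, so the algorithm of Theorem 2 solves these instances.

Moreover, at most $K$ leaves can remain attached to the root, so every feasible cut has at least $|V|-K$ edges, whatever $\mathcal C$ is. Take

$$K=2,\qquad V=\{1,2,3,4\},\qquad \mathcal C=\bigl\{\{1,2\},\{1,3\},\{1,4\}\bigr\}.$$

Then $\{1\}$ is a hitting set, but every feasible cut has at least two edges. This refutes Lemma 6 of [9], which equates the sizes of hitting sets and feasible cuts. Case 3 of its proof infers that, if $X$ contains no member of $\mathcal C$, then no element of $X$ occurs in a member of $\mathcal C$. The inference fails for $X=\{2,3,4\}$.

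### 4.3. DAGs of height 2 in list form

In section 4.1 the host of the root chose an endpoint for all edges of $H$ at once. To obtain short lists, we let a separate vertex make the choice for each edge.

Let $G'$ be the DAG on $\{r\}\cup V\cup E$ with an arc $(v,r)$ for each $v\in V$ and an arc $(e,v)$ for each $e\in E$ and $v\in e$. It has root $r$ and height 2, and we give all arcs unit cost. Take $U=V\cup\{0\}$, where $0\notin V$, and define

$$f(r)=\{0\},\qquad f(v)=\{0,v\}\quad(v\in V),\qquad f(e)=e\quad(e\in E).$$

**Lemma 3.** *Every vertex cover $S$ of $H$ yields a feasible cut of $G'$ of size $|E|+|S|$. Every feasible cut $A$ of $G'$ yields, in polynomial time, a vertex cover $S$ with $|E|+|S|\le|A|$.*

*Proof.* Let $S$ be a vertex cover. Write each edge as $e=\{x_e,y_e\}$ with $x_e\in S$. Cut the arcs $(e,y_e)$ for $e\in E$ and the arcs $(v,r)$ for $v\in S$. Place each $e$ at host $x_e$, each $v\in S$ at host $v$, and all other vertices at host $0$. Every vertex is at one of its candidates, and every uncut arc has both ends at the same host. So the cut is feasible.

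Now let $A$ be a feasible cut, and place each component of $G'-A$ at one of its common candidates. Write each edge as $e=\{x_e,y_e\}$, where $x_e$ is the host of $e$. Then $S=\{x_e:e\in E\}$ is a vertex cover. We find two groups of arcs in $A$.

- For each $e\in E$, the arc $(e,y_e)$ is in $A$, because $x_e\notin f(y_e)$.
- For each $v\in S$, fix an edge $e$ with $x_e=v$. The path $e\to v\to r$ starts at host $v$ and ends at host $0$, so one of its two arcs is in $A$.

These $|S|$ paths share no arc with each other, and none uses an arc of the form $(e,y_e)$. Hence $|A|\ge|E|+|S|$. ■

**Theorem 3.** *In list form, MCCP is NP-hard and MAX SNP-hard, even on rooted DAGs of height 2 with unit cost edges, a single candidate for the root, and at most two candidates for every vertex.*

*Proof.* Let $H$ have maximum degree at most $\Delta$, as in Fact 1. By Lemma 3, the optimum of $\langle G',f\rangle$ is $\mathrm{OPT}=|E|+\tau$, which gives NP-hardness. A vertex covers at most $\Delta$ edges, so $|E|\le\Delta\tau$. Thus, for the cover $S$ obtained from a feasible cut $A$,

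$$\mathrm{OPT}\le(\Delta+1)\tau,\qquad |S|-\tau\le|A|-\mathrm{OPT}.$$

This is an L-reduction with $\alpha=\Delta+1$ and $\beta=1$. ■

By Theorem 2, the height in Theorem 3 cannot be lowered unless P = NP. Table 1 collects the results.

Table 1: Complexity of MCCP by graph structure and encoding.

| Structure of $G$ | Encoding | Complexity | Reference |
|---|---|---|---|
| Tree of height 1, unit costs | product | NP-hard, MAX SNP-hard | Theorem 1 |
| Tree of height 1 | list | P | Theorem 2 |
| Any tree | list | P | dynamic programming [3, 13] |
| Rooted DAG of height 2, unit costs | list | NP-hard, MAX SNP-hard | Theorem 3 |

## 5. Conclusions

With candidate sets in product form, the hardness theorem of Kalpakis and Tang holds as stated, because the common candidates of the root's component are exactly $\prod_e(e\cap S)$. With listed candidate sets, as for a network given node by node, the claim about trees of height 1 fails unless P = NP. In that setting NP-hardness and MAX SNP-hardness hold for DAGs of height 2 in which an operand may feed two operators, and the proof is a direct count of cut arcs.
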